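\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\para}[1]{\medskip\noindent{\bf #1~~}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{\Large\bf Inference in pattern-based CRFs by range queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takhanov and Kolmogorov proved that the partition function, the marginals and a MAP
labeling of a pattern-based Conditional Random Field on a chain of length $n$ can be
computed in times $O(nL)$, $O(nL\ell_{\max})$ and
$O(nL\min\{|D|,\log(\ell_{\max}+1)\})$. Here $L$ is the total length of the patterns,
$\ell_{\max}$ is the length of the longest one, and $D$ is the alphabet.

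We give a short proof, which yields $O(nL)$ for all three tasks. We read a partial labeling
backwards as a number in $[0,1)$, and cut $[0,1)$ into $O(L)$ cells so that the predecessors
of every cell are consecutive. Inference then becomes the usual forward--backward or Viterbi
algorithm with one range query per cell. The bounds for sampling and for general semirings
follow from the same construction.
\end{abstract}

In {\em sequence labeling} one looks for a string $x=x_1\ldots x_n$ over a finite alphabet $D$
that fits a given observation. A {\em pattern-based Conditional Random Field} (CRF) scores $x$
by the occurrences of words from a finite set $\Gamma$ of non-empty words, called patterns.
It is the distribution $p(x)=\frac1Z\exp\{-E(x)\}$ with
\begin{equation}\label{eq:energy}
E(x)=\sum_{s=1}^n\ \sum_{\substack{\alpha\in\Gamma\\ x_1\ldots x_s\text{ ends with }\alpha}}\psi_s(\alpha).
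\end{equation}
The weights $\psi_s(\alpha)$ may depend on the observation; for us they are given numbers.

\para{Inference} We are interested in computing
\begin{itemize}\itemsep0pt
\item the partition function $Z=\sum_x\exp\{-E(x)\}$;
\item the marginals, i.e.\ the probability that $\alpha$ ends at position $s$, for all $\alpha\in\Gamma$ and all $s$;
\item a MAP labeling, i.e.\ a minimizer of $E$.
\end{itemize}
Put $L=\sum_{\alpha\in\Gamma}|\alpha|$ and $\ell_{\max}=\max_{\alpha\in\Gamma}|\alpha|$.
The main result of Takhanov and Kolmogorov~\cite{TK} is that these tasks can be solved in times
$O(nL)$, $O(nL\ell_{\max})$ and $O(nL\min\{|D|,\log(\ell_{\max}+1)\})$, respectively.
Their algorithms pass messages on a tree of pattern prefixes ordered by the suffix relation,
and each has its own recursion and its own proof of correctness.

We change the state space instead. In the tree, the predecessors of a state form a subtree
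with other subtrees removed. In our state space they form a single range of consecutive
states (Lemma~\ref{lem:range}). This is the only structural fact we need. One recursion
serves all semirings, and its sums are evaluated by prefix sums or by range minima.
All three tasks then take $O(nL)$ time.

\para{Related work} Polynomial-time inference for this model is due to Ye et al.~\cite{Ye}.
From~\cite{TK} we take the semiring formulation, the treatment of unused letters, and the use
of subtraction, range minima and alias tables.

An $O(nL)$ algorithm for marginals, based on messages of two kinds (``sums'' and
``differences''), was given by Manabe~\cite{Manabe}. Vieira et al.~\cite{VCE} view the model as
a weighted automaton and obtain its gradient by backpropagation. Reverse
differentiation~\cite{BS} gives marginals at the cost of the partition function in general,
so we do not claim our bound for marginals as new.
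Svete et al.~\cite{Svete} treat automata with failure arcs by traversing the failure trees
with an aggregation structure whose updates can be undone. For CRFs this costs a factor
$\log|D|$ in a general semiring, as does our algorithm in Sec.~\ref{sec:general}.
We have not found the $O(nL)$ bound for MAP with arbitrary weights in the literature; the later
paper~\cite{T23} uses the bound of~\cite{TK} as its baseline.

Ordering words by their reversals, so that states become intervals, is a standard idea in text
indexing. It underlies succinct Aho--Corasick automata~\cite{Bel} and Wheeler
automata~\cite{GMS,ADPP}, and Lemma~\ref{lem:range} is an instance of the interval property of
the latter. In the language of dynamics, our cells are a Markov partition~\cite{LM} for the map
$t\mapsto|D|t \bmod 1$. Our contribution is to use this partition as the state space for
inference. No result of these papers is assumed below.

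\section{Notation and preliminaries}\label{sec:prelim}
We use the following notation.
\begin{itemize}\itemsep0pt
\item $x_{1:s}=x_1\ldots x_s$, and $\varepsilon$ is the empty word.
\item $[i,j]$ is a {\em range} of integers, while $[p,q)$ is an {\em interval} of reals.
\item $P$ is the number of distinct non-empty prefixes of patterns, and $P'$ is the number of
distinct proper prefixes, including $\varepsilon$. Thus $|\Gamma|\le P\le L$ and $P\le P'|D|$.
\end{itemize}
Let $(R,\oplus,\otimes)$ be a commutative semiring with zero $\zero$ and unit $\one$.
We are given costs $c_s(\alpha)\in R$ for $\alpha\in\Gamma$ and $s\in[|\alpha|,n]$, and we set
$c_s(\alpha)=\one$ for all other pairs $(s,\alpha)$. Define
\begin{equation}\label{eq:Z}
f(x)=\bigotimes_{s=1}^n\ \bigotimes_{\alpha:\ x_{1:s}\text{ ends with }\alpha}c_s(\alpha),
\qquad Z=\bigoplus_{x\in D^n}f(x).
\end{equation}

\noindent{\bf Example 1~} {\em For $(\mathbb R,+,\times)$ and $c_s(\alpha)=\exp\{-\psi_s(\alpha)\}$,
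$Z$ is the partition function and $p(x)=f(x)/Z$.}

\noindent{\bf Example 2~} {\em For $(\mathbb R\cup\{+\infty\},\min,+)$ and $c_s(\alpha)=\psi_s(\alpha)$,
we have $f=E$ and $Z=\min_x E(x)$.}

\medskip
Arithmetic on costs, operations on indices, and drawing a uniform number from $[0,1)$ are
counted as unit steps.

\begin{theorem}\label{th:main}
The following bounds hold, including the time for preprocessing $\Gamma$.
\begin{itemize}\itemsep0pt
\item[(a)] {\rm(Sec.~\ref{sec:ring})} If $R$ is a ring, as in Example 1, then $Z$ can be computed in $O(nP)$ time.
\item[(b)] {\rm(Sec.~\ref{sec:sampling})} In Example 1, a sample from $p$ can be drawn in $O(nP)$ time,
or in $O(n)$ time after a preprocessing of $O(nP|D|)$ time.
\item[(c)] {\rm(Sec.~\ref{sec:marginals})} In Example 1, all marginals can be computed in $O(nP)$ time.
\item[(d)] {\rm(Sec.~\ref{sec:general})} For every $R$, $Z$ can be computed in $O(n\min\{P\log|D|,\,P'|D|\})$ time.
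\item[(e)] {\rm(Sec.~\ref{sec:map})} In Example 2, a minimizer of $E$ can be found in $O(nP)$ time.
\end{itemize}
\end{theorem}

Since $P\le L$, parts (a), (c) and (e) imply the three bounds of~\cite{TK}, and also their finer
versions in terms of $P$ and $P'$. Parts (b) and (d) cover the results of~\cite{TK} on sampling
and on general semirings.

We assume that $|D|\ge2$, that $\Gamma\ne\varnothing$, and that $\ell_{\max}\le n$ (longer
patterns never occur). As in~\cite{TK}, we also assume that each letter occurs in a pattern, so
that $|D|\le P$.\footnote{If $m\ge1$ letters occur in no pattern, replace them, while reading
the input, by one letter $\star$, and make $\star$ a pattern of cost $\one\oplus\cdots\oplus\one$
($m$ terms) at every position. This preserves $Z$, the marginals and $P'$, and increases $P$ by one.
In a sample or a minimizer, replace each $\star$ independently by a uniformly chosen one of the $m$ letters.}

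\para{Words as intervals} Let $D=\{0,\ldots,d-1\}$. For a word $x=x_1\ldots x_s$ and a letter $a$ define
\[
\code{x}=(0.x_sx_{s-1}\ldots x_1)_d,\qquad
J(x)=\big[\code x,\ \code x+d^{-s}\big),\qquad
g_a(t)=\frac{a+t}{d}.
\]
In particular $\code\varepsilon=0$ and $J(\varepsilon)=[0,1)$. Appending a letter adds a leading digit, so
\begin{equation}\label{eq:append}
\code{xa}=g_a(\code x),\qquad J(xa)=g_a(J(x)).
\end{equation}
The interval $J(\alpha)$ consists of the numbers in $[0,1)$ whose first $|\alpha|$ digits spell
$\alpha$ backwards. Hence two such intervals are nested if one word is a suffix of the other,
and are disjoint otherwise. Also,
\begin{equation}\label{eq:suffix}
x\text{ ends with }\alpha\iff\code x\in J(\alpha),\qquad\text{provided that }|x|\ge|\alpha|.
\end{equation}

\para{Cells} Let $\Pi$ consist of $\varepsilon$, the letters, and the prefixes of patterns.
The endpoints of the intervals $J(\alpha)$, $\alpha\in\Pi$, cut $[0,1)$ into half-open
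{\em cells} $K_1,\ldots,K_N$, numbered from left to right. We have $N<2|\Pi|=O(P)$.
For $\alpha\in\Pi$, let $U(\alpha)$ be the range of indices of the cells that make up $J(\alpha)$.
Each cell $K_k$ lies in $J(a)$ for exactly one letter $a$, which we call $a_k$.

\begin{lemma}\label{lem:range}
For each $k$ there is a range $\Delta_k=[l_k,r_k]$ such that
$g_{a_k}^{-1}(K_k)=\bigcup_{j\in\Delta_k}K_j$.
\end{lemma}
\begin{proof}
Let $a=a_k$, and let $e$ be an endpoint of $K_k$. Then $e$ is an endpoint of $J(\beta)$ for some
$\beta\in\Pi$ that ends with $a$. Indeed, if $e$ is an endpoint of $J(a)$, take $\beta=a$.
Otherwise $e$ is interior to $J(a)$, and it cannot be an endpoint of $J(\varepsilon)$ or of an
interval contained in $J(b)$ for a letter $b\ne a$.

Write $\beta=\alpha a$. Then $\alpha$ is a proper prefix of a pattern, and by~\eqref{eq:append} the
point $g_a^{-1}(e)$ is an endpoint of $J(\alpha)$. So both ends of the half-open interval
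$g_a^{-1}(K_k)$ are endpoints of cells.
\end{proof}

\begin{figure}[t]
\centering\small
\begin{tabular}{c|cccccc|ccc}
$k$ & 1&2&3&4&5&6&7&8&9\\ \hline
$16K_k$ & $[0,1)$&$[1,2)$&$[2,4)$&$[4,5)$&$[5,6)$&$[6,8)$&$[8,10)$&$[10,12)$&$[12,16)$\\
$a_k$ & 0&0&0&0&0&0&1&1&1\\
$\Delta_k$ & $[1,2]$&$[3,3]$&$[4,6]$&$[7,7]$&$[8,8]$&$[9,9]$&$[1,3]$&$[4,6]$&$[7,9]$
\end{tabular}
\caption{Cells and predecessor ranges for $\Gamma=\{0,1,1000,1010\}$, the example used in~\cite{TK}.}
\label{fig:cells}
\end{figure}

See Fig.~\ref{fig:cells} for an example. Since $g_a$ maps $[0,1)$ bijectively onto $J(a)$,
the ranges $\Delta_k$ with $a_k=a$ partition $[1,N]$. Therefore
\begin{equation}\label{eq:total}
\sum_{k=1}^N|\Delta_k|=dN.
\end{equation}

\para{Walks} A {\em walk} is a sequence of cell indices $(k_0,\ldots,k_n)$ with $k_0=1$ and
$k_{s-1}\in\Delta_{k_s}$ for all $s\in[1,n]$. Its {\em weight} is $\bigotimes_{s=1}^n\phi_s(k_s)$, where
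\[
\phi_s(k)=\bigotimes_{\alpha\in\Pi:\ k\in U(\alpha)}c_s(\alpha).
\]

\begin{theorem}\label{th:walks}
The rule $x_s=a_{k_s}$ is a bijection from walks to labelings $x\in D^n$. For $\alpha\in\Pi$ and
$s\ge|\alpha|$, the word $x_{1:s}$ ends with $\alpha$ if and only if $k_s\in U(\alpha)$.
The weight of the walk is $f(x)$.
\end{theorem}
\begin{proof}
For a word $y$, let $\kappa(y)$ be the index of the cell containing $\code y$. Then
$\kappa(\varepsilon)=1$, and by~\eqref{eq:append} and Lemma~\ref{lem:range},
\[
\kappa(ya)=k\iff a=a_k\ \text{ and }\ \kappa(y)\in\Delta_k.
\]
Read from left to right, this says that for every labeling $x$ the indices $k_s=\kappa(x_{1:s})$
form a walk with $a_{k_s}=x_s$. Read from right to left, it shows by induction on $s$ that for
every walk the labeling $x_s=a_{k_s}$ satisfies $\kappa(x_{1:s})=k_s$. This proves the bijection.
The second claim is~\eqref{eq:suffix}. The third follows from the second, because
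$c_s(\alpha)=\one$ when $|\alpha|>s$.
\end{proof}

\para{Computing cells and costs} The real numbers above serve only to order the cells.
After the following step the algorithms handle only indices and costs.

\begin{lemma}\label{lem:pre}
All $U(\alpha)$, $a_k$, $\Delta_k$ and $\phi_s(k)$ can be computed in $O(nP)$ time.
\end{lemma}
\begin{proof}
Since $d\le P$, radix sorting $O(P)$ strings of length $O(\ell_{\max})$ takes
$O(P\ell_{\max})\subseteq O(nP)$ time. Sorting $\Gamma$ lets us list $\Pi$. Each endpoint has at most
$\ell_{\max}$ digits after the point, and sorting the endpoints gives the cells, $U(\alpha)$ and $a_k$.
Sorting them together with the endpoints of the intervals $g_{a_k}^{-1}(K_k)$ gives $\Delta_k$.

Now fix $s$. Any two intervals $J(\alpha)$ are nested or disjoint, so we can sweep $[0,1)$ with a
stack, initially holding $\one$. On entering $J(\alpha)$, push the top element multiplied by
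$c_s(\alpha)$; on leaving it, pop. (At a common endpoint, pop first, and then enter the longer
intervals first.) While the sweep is in $K_k$, the top element is $\phi_s(k)$.
This takes $O(P)$ time for each $s$.
\end{proof}

\section{Computing partition function}\label{sec:ring}
By Theorem~\ref{th:walks}, $Z$ is the total weight of all walks. We compute it by the usual
forward recursion~\cite{Rabiner}.

\begin{algorithm}[H]
\caption{Computing $Z$ in any commutative semiring}\label{alg:forward}
\begin{algorithmic}[1]
\STATE set $M_0(1):=\one$, and $M_0(k):=\zero$ for $k\ne1$
\STATE for $s=1,\ldots,n$ and $k\in[1,N]$ set
\begin{equation}\label{eq:forward}
M_s(k):=\phi_s(k)\otimes\bigoplus_{j=l_k}^{r_k}M_{s-1}(j)
\end{equation}
\STATE return $\bigoplus_{k}M_n(k)$
\end{algorithmic}
\end{algorithm}

By induction and distributivity, $M_s(k)$ is the total weight of the partial walks
$(k_0,\ldots,k_s)$ with $k_s=k$. So the output is $Z$.

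\para{Complexity} Step $s$ consists of $N$ range sums in the array $M_{s-1}$. In a ring, first
compute the prefix sums $S(r)=\bigoplus_{j\le r}M_{s-1}(j)$ for $r\in[0,N]$. The sum
in~\eqref{eq:forward} is then $S(r_k)\ominus S(l_k-1)$. Each step takes $O(N)$ time, which proves
Theorem~\ref{th:main}(a).

\section{Sampling}\label{sec:sampling}
In the setting of Example 1 we draw a walk from right to left.

\begin{algorithm}[H]
\caption{Drawing $x$ from $p$}\label{alg:sample}
\begin{algorithmic}[1]
\STATE run Algorithm~\ref{alg:forward}, and draw $k_n=k$ with probability $M_n(k)/Z$
\STATE for $s=n,\ldots,1$ draw $k_{s-1}=j\in\Delta_{k_s}$ with probability $\phi_s(k_s)M_{s-1}(j)/M_s(k_s)$
\STATE return $a_{k_1}\ldots a_{k_n}$
\end{algorithmic}
\end{algorithm}

Each index drawn has $M_s(k_s)>0$, so the probabilities in line 2 are defined and $k_0=1$.
They sum to one by~\eqref{eq:forward}. Along a walk their product with $M_n(k_n)/Z$ telescopes to
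$\prod_s\phi_s(k_s)/Z$, which is $p(x)$ by Theorem~\ref{th:walks}.

\para{Complexity} A draw by linear scan takes $O(N)$ time, so a sample takes $O(nP)$.
Alternatively, the alias method~\cite{Vose} preprocesses a distribution on $m$ points in $O(m)$
time and then draws from it in $O(1)$ time. By~\eqref{eq:total}, preprocessing all distributions
in lines 1 and 2 takes $O(ndN)$ time, after which a sample takes $O(n)$.
This proves Theorem~\ref{th:main}(b).

\section{Computing marginals}\label{sec:marginals}
We stay with Example 1. Define backward messages by
\begin{equation}\label{eq:backward}
B_n(j)=1,\qquad B_{s-1}(j)=\sum_{k:\ j\in\Delta_k}\phi_s(k)B_s(k).
\end{equation}
By induction, $B_s(k)$ is the sum of $\prod_{t>s}\phi_t(k_t)$ over all continuations
$(k_{s+1},\ldots,k_n)$ of a partial walk with $k_s=k$. So $M_s(k)B_s(k)$ is the total weight of the
walks with $k_s=k$. Theorem~\ref{th:walks} now gives, for $\alpha\in\Pi$ and $s\ge|\alpha|$,
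\begin{equation}\label{eq:marginal}
p(x_{1:s}\text{ ends with }\alpha)=\frac1Z\sum_{k\in U(\alpha)}M_s(k)B_s(k).
\end{equation}

\para{Complexity} To evaluate~\eqref{eq:backward} for one $s$, start with a zero array indexed by
$[1,N+1]$. For each $k$, add $\phi_s(k)B_s(k)$ at position $l_k$ and subtract it at position
$r_k+1$. The $j$th prefix sum of the array is then $B_{s-1}(j)$. The sums in~\eqref{eq:marginal} are
over ranges, so they are differences of prefix sums of $M_s(\cdot)B_s(\cdot)$. Both computations take
$O(P)$ time for each $s$. This proves Theorem~\ref{th:main}(c).

\section{General case: $O(n\min\{P\log|D|,\,P'|D|\})$ algorithm}\label{sec:general}
Without subtraction we still use Algorithm~\ref{alg:forward}, and evaluate the range sums of each
step in one of two ways.

The first is to build a balanced binary tree of partial sums over $M_{s-1}$, with one node for each
aligned dyadic range. This takes $O(N)$ time. A range of length $m$ is the disjoint union of its
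maximal dyadic subranges. There are at most two of each length, and climbing from the two ends
of the range finds them in $O(1+\log m)$ time. By~\eqref{eq:total} and the concavity of the
logarithm, $\sum_k\log|\Delta_k|\le N\log d$. So a step takes $O(P\log d)$ time.

For the second, recall from the proof of Lemma~\ref{lem:range} that the ends of $g_{a_k}^{-1}(K_k)$
are endpoints of intervals $J(\alpha)$ with $\alpha$ a proper prefix. These endpoints split the
cells into fewer than $2P'$ groups, and each $\Delta_k$ is a union of groups. Sum $M_{s-1}$ over each
group, and then add up the groups in each $\Delta_k$. Every group is used once for each letter, so a
step takes $O(N+P'd)=O(P'd)$ time. This proves Theorem~\ref{th:main}(d).

\section{MAP for arbitrary costs}\label{sec:map}
In Example 2 the sums in~\eqref{eq:forward} are range minima. We use the following standard fact,
which is also used in~\cite{TK}.

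\begin{lemma}[see e.g.~\cite{BV,BFC}]\label{lem:rmq}
Given $v_1,\ldots,v_N$ from a totally ordered set, after $O(N)$ preprocessing the minimum over any
range can be found in $O(1)$ time.
\end{lemma}

Applying it to $M_{s-1}$ for each $s$, we run Algorithm~\ref{alg:forward} in $O(nP)$ time.
If $Z=+\infty$ then every labeling is optimal. Otherwise choose $k_n$ minimizing $M_n$, and for
$s=n,\ldots,1$ scan $\Delta_{k_s}$ for an index $k_{s-1}$ minimizing $M_{s-1}$.
By~\eqref{eq:forward} this gives a walk of weight $Z$, and by Theorem~\ref{th:walks} the labeling
$a_{k_1}\ldots a_{k_n}$ minimizes $E$. This proves Theorem~\ref{th:main}(e).

\para{Remark 1} The MAP algorithm of~\cite{TK} applies Lemma~\ref{lem:rmq} to the children of each
node of a tree. It also needs an enlarged set of prefixes, a division of that set into three
classes, and a second data structure for sums along tree paths, which is the source of the factor
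$\log(\ell_{\max}+1)$. Lemma~\ref{lem:range} replaces all of this.

\para{Remark 2} Part (e) includes the $O(nP)$ bound for non-positive weights~\cite{KP,TK}.
For that special case,~\cite{TK} also reduces the number of comparisons and, for some sets $\Gamma$,
the number of additions. We do not reprove those side results.

\subsection{Proof of Lemma~\ref{lem:rmq}}
We include a known proof so that nothing is left to a black box. It combines the doubling table
of~\cite{BFC} with the bit masks of~\cite{AGKR}.

Let $N\ge2$, and split $[1,N]$ into blocks of $b=\lceil\log_2N\rceil$ consecutive positions (the last
may be shorter). A range consists of a run of whole blocks and at most two pieces that each lie
within a block.

For runs, tabulate the minimum of every run of $2^i$ blocks, for $i=0,1,\ldots$ in turn. There are
$O((N/b)\log N)=O(N)$ entries, and each entry with $i>0$ is the minimum of two earlier ones.
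Any run is the union of two tabulated runs, possibly overlapping.

For pieces, let $S_r$ be the set of positions $j\le r$ in the block of $r$ such that $v_j<v_i$ for all
$i\in[j+1,r]$. If $l\le r$ lies in the same block, then the last minimizer on $[l,r]$ is the least
element of $S_r\cap[l,r]$. The values $v_j$ increase along $S_{r-1}$. Hence, within a block, $S_r$ is
obtained from $S_{r-1}$ by deleting the largest element $j$ as long as $v_j\ge v_r$, and then inserting
$r$. Each position is inserted once and deleted at most once. Store each $S_r$ as a $b$-bit integer,
and tabulate the highest and lowest set bits of all integers up to $2^b<2N$. (The same table gives
the exponent $i$ needed for a run.) Then every insertion, deletion and query takes $O(1)$ time. \qed

\begin{thebibliography}{99}\itemsep0pt\small
\bibitem{ADPP} J.~Alanko, G.~D'Agostino, A.~Policriti, and N.~Prezza.
Regular languages meet prefix sorting. In {\em SODA}, 2020. arXiv:1902.01088.
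\bibitem{AGKR} S.~Alstrup, C.~Gavoille, H.~Kaplan, and T.~Rauhe.
Nearest common ancestors: a survey and a new distributed algorithm. In {\em SPAA}, 2002.
\bibitem{BS} W.~Baur and V.~Strassen.
The complexity of partial derivatives. {\em Theoretical Computer Science}, 22, 1983.
\bibitem{Bel} D.~Belazzougui.
Succinct dictionary matching with no slowdown. In {\em CPM}, 2010.
\bibitem{BFC} M.~A. Bender and M.~Farach-Colton.
The LCA problem revisited. In {\em LATIN}, 2000.
\bibitem{BV} O.~Berkman and U.~Vishkin.
Recursive star-tree parallel data structure. {\em SIAM Journal on Computing}, 22, 1993.
\bibitem{GMS} T.~Gagie, G.~Manzini, and J.~Sir\'en.
Wheeler graphs: a framework for BWT-based data structures. {\em Theoretical Computer Science}, 698, 2017.
\bibitem{KP} N.~Komodakis and N.~Paragios.
Beyond pairwise energies: efficient optimization for higher-order MRFs. In {\em CVPR}, 2009.
\bibitem{LM} D.~Lind and B.~Marcus.
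{\em An Introduction to Symbolic Dynamics and Coding}. Cambridge University Press, 1995.
\bibitem{Manabe} H.~Manabe.
An efficient computation method for variable-order linear-chain CRFs (in Japanese).
In {\em Annual Meeting of the Association for Natural Language Processing}, paper B5-1, 2011.
\bibitem{Rabiner} L.~R. Rabiner.
A tutorial on hidden Markov models and selected applications in speech recognition.
{\em Proceedings of the IEEE}, 77, 1989.
\bibitem{Svete} A.~Svete, B.~Dayan, T.~Vieira, R.~Cotterell, and J.~Eisner.
Algorithms for acyclic weighted finite-state automata with failure arcs. In {\em EMNLP}, 2022. arXiv:2301.06862.
\bibitem{T23} R.~Takhanov.
Computing a partition function of a generalized pattern-based energy over a semiring. arXiv:2305.17526, 2023.
\bibitem{TK} R.~Takhanov and V.~Kolmogorov.
Inference algorithms for pattern-based CRFs on sequence data. In {\em ICML}, 2013.
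Full version in {\em Algorithmica}; arXiv:1210.0508.
\bibitem{VCE} T.~Vieira, R.~Cotterell, and J.~Eisner.
Speed-accuracy tradeoffs in tagging with variable-order CRFs and structured sparsity.
In {\em EMNLP}, pages 1973--1978, 2016.
\bibitem{Vose} M.~D. Vose.
A linear algorithm for generating random numbers with a given distribution.
{\em IEEE Transactions on Software Engineering}, 17, 1991.
\bibitem{Ye} N.~Ye, W.~S. Lee, H.~L. Chieu, and D.~Wu.
Conditional random fields with high-order features for sequence labeling. In {\em NIPS}, 2009.
\end{thebibliography}

\end{document}
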